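# The Trade-off Between Diffusive and Discontinuous Coupling in Networks of Relay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relay systems of relative degree $r\ge2$, written in normal form and coupled through two connected undirected layers. One is diffusive, with the same gain $c$ on all state variables; the other is discontinuous, with gain $c_{\rm d}$. The known thresholds on $c_{\rm d}$ do not depend on $c$. We prove that, for large $c$, a gain of order $c^{1-r}$ synchronizes the switching variables in finite time, and also the whole state unless the network keeps sliding on the relay surface. We then give a matching lower bound, valid for positive relay feedback or $r\ge3$. For set-valued signs and the worst bounded common input, $c^{r-1}$ times the critical gain converges to an explicit cut ratio involving both layers. For Sprott circuits and bistable oscillators on paths and rings of even size, the same constant is attained by Filippov equilibria of the unforced network. Finally, when the diffusive layer is a ring and the number of nodes $N$ is a power of two, using the same links in both layers gives the worst possible order of this ratio. A reordered cycle is better by a factor of order $N$.

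## I. Introduction

Relays appear in models of switching circuits, mechanical devices and on-off controllers. When several such systems are interconnected, linear diffusive coupling in general guarantees only a bounded synchronization error [1], while master stability methods give local results [2]. In [3], Coraggio, DeLellis, Hogan and di Bernardo added a sign coupling to the diffusive one. They proved global synchronization of two agents when the diffusive gain $c$ and the discontinuous gain $c_{\rm d}$ exceed separate thresholds. They also simulated two-layer networks of ten Sprott circuits and of ten bistable oscillators. Of the three discontinuous layers tested on the circuits, the best was a copy of the diffusive layer. Convergence for $N$ agents was proved in [4], with a threshold on $c_{\rm d}$ inversely proportional to the *minimum density* of the discontinuous layer, and heterogeneous agents were treated in [5]. In [3] and [4], the threshold on $c_{\rm d}$ depends neither on $c$ nor on the diffusive layer, and finding the best structure of the two layers is listed as an open problem in [4].

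*Main contributions.* We determine how far $c_{\rm d}$ can be lowered for relay systems of relative degree $r\ge2$, a class that contains both non-QUAD examples of [3]. We call the switching variable the *output*, and denote by $\beta$ the magnitude of the relay term in its $r$-th derivative. If the relay feedback is positive or $r\ge3$, the critical gain for output synchronization satisfies

$$c_{\rm d}^*(c)=\big(\beta K_r+o(1)\big)\,c^{1-r}\qquad(c\to\infty)$$

on every fixed pair of connected layers. Here $K_r$ compares the persistence of a cut under diffusion in one layer with its size in the other. The upper bound also gives complete synchronization of all solutions that do not keep sliding on the relay surface, and of all solutions if the relay is smoothed. The general lower bound uses set-valued signs and a bounded common input. For the examples of [3] on paths and rings of even size, neither is needed. We then use the formula to compare discontinuous layers on a diffusive ring, and construct one of optimal order when $N$ is a power of two.

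Several ingredients are known. Using linear gains to bring an error into a region where a sign term enforces sliding is the idea of sliding observers [6]. The description of the dual norm of total variation by cuts was used for consensus in [7], and an inequality of this type underlies [4]. Our reflection arguments are discrete versions of polarization [8], and the reordered cycle comes from the van der Corput sequence [9].

Section II gives the model and Section III the preliminary lemmas. The upper and lower bounds are proved in Section IV. Section V concerns the structure of the layers, and Section VI concludes.

## II. Network model

We consider $N\ge2$ agents with states $\mathbf x_i\in\mathbb R^n$, outputs $y_i\triangleq x_{i,1}$, and vector field

$$\mathbf f(\mathbf x_i;t)=\boldsymbol\psi(\mathbf x_i)+\mathbf b\,\mathrm{sign}(y_i)+\mathbf u(t).\tag{1}$$

The map $\boldsymbol\psi$ is globally Lipschitz with constant $\ell$. The *input* $\mathbf u$ is bounded, measurable and common to all agents. The criteria of [3], [4] hold uniformly over such inputs. The following assumption is in force throughout.

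**Assumption 1.** *There is $r\in\{2,\dots,n\}$ such that $\psi_h(\boldsymbol\xi)=\xi_{h+1}$ and $b_h=0$ for $h<r$, while $\beta\triangleq|b_r|>0$.*

Every linear relay system of relative degree $r\ge2$ has this form in suitable coordinates. We speak of *positive feedback* when $b_r>0$. The network is

$$\dot{\mathbf x}_i=\mathbf f(\mathbf x_i;t)+c\sum_{j:\,ij\in\mathcal G}(\mathbf x_j-\mathbf x_i)+c_{\rm d}\boldsymbol\Gamma_{\rm d}\sum_{j:\,ij\in\mathcal G_{\rm d}}\mathrm{sign}(\mathbf x_j-\mathbf x_i).\tag{2}$$

The graphs $\mathcal G$ and $\mathcal G_{\rm d}$ are connected, undirected and unweighted, $c>0$, $c_{\rm d}\ge0$, and $\boldsymbol\Gamma_{\rm d}=\mathrm{diag}(\gamma_1,\dots,\gamma_n)$ with $\gamma_1=1$ and $\gamma_h\ge0$. The two-layer simulations in [3] have $\boldsymbol\Gamma_{\rm d}=\mathbf I_n$ and $\mathbf u=\mathbf 0$.

A *solution* is an absolutely continuous curve satisfying (2) almost everywhere, where each $\mathrm{sign}(0)$ may take any value in $[-1,1]$, with opposite values at the two ends of a link. Solutions exist for all positive times [10], and every Filippov solution is a solution. The two notions agree where no output vanishes, because the sign coupling is the negative gradient of a convex function.

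**Definition 1 (Synchronization).** *A solution achieves* output synchronization *if $y_i-y_j\to0$ for all $i,j$, and* complete synchronization *if $\mathbf x_i-\mathbf x_j\to\mathbf 0$ for all $i,j$. The* critical gain *$c_{\rm d}^*(c)$ is the supremum of the values $c_{\rm d}\ge0$ for which, for some input, some solution does not achieve output synchronization (zero if there are none).*

*Notation.* The average state is $\bar{\mathbf x}$, the errors are $\mathbf e_i\triangleq\mathbf x_i-\bar{\mathbf x}$, their stack is $\mathbf e$, and $\mathbf e^{(h)}\in\mathbb R^N$ collects their $h$-th components. The Laplacian of $\mathcal G$ is $\mathbf L$, with pseudoinverse $\mathbf L^+$ and smallest positive eigenvalue $\lambda_2$, and $\mathbf H(\tau)\triangleq\exp(-\tau\mathbf L)$. The maximum degree of $\mathcal G_{\rm d}$ is $\Delta$. The matrix $\boldsymbol\Pi$ is the orthogonal projection onto the space $\mathbf 1^\perp$ of zero-sum vectors. For a set of nodes $S$, $\mathbf 1_S$ is its indicator, $\mathbf p_S\triangleq\boldsymbol\Pi\mathbf 1_S$, $\boldsymbol\sigma_S\triangleq2\,\mathbf 1_S-\mathbf 1$, and $d(S)$ is the number of links of $\mathcal G_{\rm d}$ leaving $S$. A *cut* is a nonempty proper set of nodes. Norms without a subscript are Euclidean.

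## III. Mathematical preliminaries

Let $\chi_h(\tau)\triangleq\tau^{h-2}/(h-2)!$ for $h\ge2$.

**Definition 2 (Cut ratio).** *For $h\ge2$, with the maximum taken over all cuts,*

$$W_h(S)\triangleq\int_0^\infty\chi_h(\tau)\,\|\mathbf H(\tau)\mathbf p_S\|_1\,d\tau,\qquad K_h\triangleq\max_S\frac{W_h(S)}{d(S)}.\tag{3}$$

For comparison, the reciprocal of the minimum density of [4] is $\max_S\|\mathbf p_S\|_1/d(S)$, in which $\mathcal G$ does not appear.

Let $\mathrm{TV}(\mathbf v)\triangleq\sum_{ij\in\mathcal G_{\rm d}}|v_i-v_j|$. Its subdifferential $\partial\mathrm{TV}(\mathbf v)$ consists of the vectors with entries $\sum_{j:\,ij\in\mathcal G_{\rm d}}\mathrm{sign}(v_i-v_j)$, under the convention of Section II. These entries have modulus at most $\Delta$. For $\mathbf w\in\mathbf 1^\perp$, put $\|\mathbf w\|_*\triangleq\max_S\mathbf 1_S^{\rm T}\mathbf w/d(S)$. The next lemma is standard; see, e.g., [7].

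**Lemma 1.** *For $\mathbf w\in\mathbf 1^\perp$ we have $\mathbf v^{\rm T}\mathbf w\le\|\mathbf w\|_*\mathrm{TV}(\mathbf v)$. Moreover, $\mathbf w\in\partial\mathrm{TV}(\mathbf v)$ if and only if $\|\mathbf w\|_*\le1$ and $\mathbf v^{\rm T}\mathbf w=\mathrm{TV}(\mathbf v)$.*

*Proof.* With $S_\theta\triangleq\{i:v_i>\theta\}$,

$$\mathbf v^{\rm T}\mathbf w=\int_{\mathbb R}\mathbf 1_{S_\theta}^{\rm T}\mathbf w\,d\theta,\qquad\mathrm{TV}(\mathbf v)=\int_{\mathbb R}d(S_\theta)\,d\theta.\tag{4}$$

This gives the inequality, with equality at the indicator of a maximizing cut. Hence $\|\cdot\|_*$ is the norm dual to $\mathrm{TV}$ on $\mathbf 1^\perp$, and the second statement is the usual description of the subdifferential of a norm. ∎

Let $\mathbf s(t)\in[-1,1]^N$ collect the values of the relays. The errors obey

$$\dot{\mathbf e}^{(h)}=\boldsymbol\psi^{(h)}+b_h\boldsymbol\Pi\mathbf s-c\mathbf L\mathbf e^{(h)}-c_{\rm d}\gamma_h\mathbf w^{(h)},\qquad\mathbf w^{(h)}\in\partial\mathrm{TV}(\mathbf e^{(h)}),\tag{5}$$

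where $\boldsymbol\psi^{(h)}\triangleq\boldsymbol\Pi\,[\psi_h(\bar{\mathbf x}+\mathbf e_i)-\psi_h(\bar{\mathbf x})]_{i=1}^N$. For $h<r$ this vector equals $\mathbf e^{(h+1)}$.

**Lemma 2.** *Let $\mu\triangleq c\lambda_2-\ell>0$. For any continuous $\bar{\mathbf x}(t)$ and any measurable $\mathbf s(t)\in[-1,1]^N$, the solutions of (5) satisfy, almost everywhere,*

$$\tfrac{d}{dt}\|\mathbf e\|\le-\mu\|\mathbf e\|+\|\mathbf b\|\,\|\boldsymbol\Pi\mathbf s\|\le-\mu\|\mathbf e\|+\|\mathbf b\|\sqrt N.\tag{6}$$

*Furthermore, with $\mathbf s$, $\boldsymbol\psi^{(r)}$ and $\mathbf w^{(h)}$ evaluated at $t-\tau$,*

$$\begin{aligned}\mathbf e^{(2)}(t)={}&\sum_{h=2}^r\chi_h(t)\mathbf H(ct)\mathbf e^{(h)}(0)\\&+\int_0^t\mathbf H(c\tau)\Big[\chi_r(\tau)\big(b_r\boldsymbol\Pi\mathbf s+\boldsymbol\psi^{(r)}\big)-c_{\rm d}\sum_{h=2}^r\gamma_h\chi_h(\tau)\mathbf w^{(h)}\Big]d\tau.\end{aligned}\tag{7}$$

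*Proof.* For (6), multiply (5) by $(\mathbf e^{(h)})^{\rm T}$, sum over $h$, and use $(\mathbf e^{(h)})^{\rm T}\mathbf w^{(h)}\ge0$. For (7), apply variation of constants to the equations $h=r,\dots,2$ in turn. ∎

**Definition 3 (Mirror).** *A* mirror *of a graph is an involutive automorphism $i\mapsto i'$ together with a* side *$S$, containing exactly one node of each pair $\{i,i'\}$ with $i\ne i'$ and no fixed node. We require that the adjacency matrix satisfy $a_{ij}\ge a_{ij'}$ for all distinct $i,j\in S$. A vector is* odd *if $v_{i'}=-v_i$ for all $i$.*

**Lemma 3.** *Given a mirror of $\mathcal G$, if $\mathbf v$ is odd and nonnegative (resp. positive) on $S$, then so is $\mathbf H(\tau)\mathbf v$ for all $\tau\ge0$.*

*Proof.* The matrix $-\mathbf L$ preserves odd vectors. It acts on their entries in $S$ through a matrix with off-diagonal elements $a_{ij}-a_{ij'}\ge0$. The exponential of such a matrix is nonnegative and has a positive diagonal. ∎

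## IV. Convergence analysis

Theorem 1 gives an explicit sufficient condition, and Theorem 2 shows that its leading term is optimal. Theorem 3 gives cases in which the obstruction to synchronization is an equilibrium.

### A. Upper bound

**Theorem 1.** *Consider (2) and assume that $\mu=c\lambda_2-\ell>0$ and*

$$c_{\rm d}\Big(1-\Delta\sum_{h=2}^r\frac{\gamma_hK_h}{c^{h-1}}\Big)>\frac{K_r}{c^{r-1}}\Big(\beta+\frac{\ell\|\mathbf b\|\sqrt N}{\mu}\Big).\tag{8}$$

*Then, for every input:*

1. *In every solution, all outputs are equal to a common value $y(t)$ after a finite time.*
2. *A solution achieves complete synchronization if the measure of $\{\tau\in[t,t+1]:y(\tau)=0\}$ tends to zero as $t\to\infty$.*
3. *If the relay in (1) is replaced by any continuous function of $y_i$ with values in $[-1,1]$, every solution achieves complete synchronization.*

*Proof.* By (6), $\limsup\|\mathbf e\|\le\|\mathbf b\|\sqrt N/\mu$. Multiply (7) by $\mathbf p_S^{\rm T}$. Since $\mathbf H(c\tau)\mathbf p_S\in\mathbf 1^\perp$, the projections in $\boldsymbol\Pi\mathbf s$ and $\boldsymbol\psi^{(r)}$ can be dropped. The resulting vectors have entries bounded by $1$ and $\ell\|\mathbf e\|$, and those of $\mathbf w^{(h)}$ are bounded by $\Delta$. Also,

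$$\int_0^\infty\chi_h(\tau)\|\mathbf H(c\tau)\mathbf p_S\|_1\,d\tau=c^{1-h}W_h(S)\le c^{1-h}K_h\,d(S).$$

Therefore, by (8),

$$\limsup_{t\to\infty}\|\mathbf e^{(2)}\|_*\le\frac{K_r}{c^{r-1}}\Big(\beta+\frac{\ell\|\mathbf b\|\sqrt N}{\mu}\Big)+c_{\rm d}\Delta\sum_{h=2}^r\frac{\gamma_hK_h}{c^{h-1}}<c_{\rm d}.$$

Thus $\|\mathbf e^{(2)}\|_*\le c_{\rm d}-\eta$ for some $\eta>0$ and all large $t$. Lemma 1 and (5) then give

$$\tfrac12\tfrac{d}{dt}\|\mathbf e^{(1)}\|^2\le\big(\|\mathbf e^{(2)}\|_*-c_{\rm d}\big)\mathrm{TV}(\mathbf e^{(1)})\le-\frac{\eta}{\sqrt N}\|\mathbf e^{(1)}\|.\tag{9}$$

In the last step we used connectedness of $\mathcal G_{\rm d}$, which implies $\mathrm{TV}(\mathbf v)\ge\max_iv_i-\min_iv_i\ge\|\mathbf v\|/\sqrt N$ on $\mathbf 1^\perp$. Hence $\mathbf e^{(1)}$ vanishes after a finite time.

From then on, $\boldsymbol\Pi\mathbf s=\mathbf 0$ whenever $y\ne0$, so (6) gives the second statement. The proof of the first statement used only $|s_i|\le1$. With a continuous characteristic, equal outputs always imply $\boldsymbol\Pi\mathbf s=\mathbf 0$, and (6) gives the third statement. ∎

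### B. Matching lower bound

The proof of Theorem 1 treats $\mathbf s$ as an arbitrary signal, whereas the relays must agree with the signs of the outputs. To prove optimality, we keep all outputs at zero, where $\mathbf s$ is free, until a single cut is about to open. We then open it with the relay values that it requires.

**Theorem 2.** *Consider (2), assume that $b_r>0$ or $r\ge3$, and let $0<\kappa<\beta K_r$. For all sufficiently large $c$ and $c_{\rm d}=\kappa c^{1-r}$, there are a bounded input and a bounded solution that does not achieve output synchronization.*

*Proof.* We construct a bounded Lipschitz curve $\bar{\mathbf x}(t)$ and a bounded solution of (5) whose signal $\mathbf s$ is *admissible*, meaning that $s_i\in\mathrm{sign}(\bar x_1+e_{i,1})$. Together they solve (2) with the bounded input

$$\mathbf u=\dot{\bar{\mathbf x}}-\frac1N\sum_{i=1}^N\big[\boldsymbol\psi(\mathbf x_i)+\mathbf bs_i\big].\tag{10}$$

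Given a starting time $t_0$, let $\tau\triangleq c(t-t_0)$ and $\mathbf z^{(h)}\triangleq c^{r+1-h}\mathbf e^{(h)}$ for $h\le r$. Then

$$\frac{d\mathbf z^{(1)}}{d\tau}\in\mathbf z^{(2)}-\mathbf L\mathbf z^{(1)}-\kappa\,\partial\mathrm{TV}(\mathbf z^{(1)}).\tag{11}$$

If $\|\mathbf e(t_0)\|\le c^{-r}$, then $\|\mathbf e\|=O(1/c)$ by (6). Writing $\mathbf s$ as a function of $\tau$, we obtain from (7)

$$\mathbf z^{(2)}(\tau)=\boldsymbol\zeta(\tau)+O(1/c),\qquad\boldsymbol\zeta(\tau)\triangleq b_r\int_0^\tau\chi_r(\theta)\mathbf H(\theta)\boldsymbol\Pi\mathbf s(\tau-\theta)\,d\theta,\tag{12}$$

uniformly in $\tau$, in the signal and in the initial error. For each cut $T$, put $g_T\triangleq\mathbf 1_T^{\rm T}\boldsymbol\zeta/d(T)$, and let $g\triangleq\max_Tg_T$.

*Step 1: choice of the signal.* Let $S_0$ attain $K_r$. For a large $\bar\tau$, the choice $\mathbf s(\bar\tau-\theta)=\mathrm{sign}(b_r\mathbf H(\theta)\mathbf p_{S_0})$ gives $g(\bar\tau)>\kappa$. By approximation in $L^1$, the same inequality holds for a piecewise constant signal. Each $g_T$ is then analytic on each closed piece.

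At the start of a piece with value $\mathbf s$, the $(r-1)$-th right derivative of $g_T-g_U$ is

$$b_r\big(\mathbf p_T/d(T)-\mathbf p_U/d(U)\big)^{\rm T}\mathbf s$$

plus a term determined by the earlier pieces. The vector in brackets is nonzero for $T\ne U$, because $\mathbf p_T$ is positive exactly on $T$. By slightly perturbing the values of the signal, one piece after another, we ensure that no such difference vanishes identically on a piece.

There are now finitely many times at which a piece ends or two of the $g_T$ coincide, and the $g_T$ have finitely many critical values. Choose $\tilde\kappa\in(\kappa,g(\bar\tau))$ different from these critical values and from the values of $g$ at those times. Let $\tau_1$ be the first time at which $g=\tilde\kappa$, and multiply the signal by $\kappa/\tilde\kappa$. For the new signal, $g<\kappa$ on $[0,\tau_1)$, and there are a cut $S$ and a margin $\omega>0$ with

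$$g_S(\tau_1)=\kappa,\qquad\frac{dg_S}{d\tau}(\tau_1)>0,\qquad g_T(\tau_1)<\kappa-\omega\quad(T\ne S).$$

Switch the signal to $\boldsymbol\sigma_S$ at $\tau_1$. If $r\ge3$, the right derivative of $g_S$ is unchanged. If $r=2$, it increases by $b_r\mathbf p_S^{\rm T}(\boldsymbol\sigma_S-\mathbf s)/d(S)\ge0$. In both cases it stays positive.

Fix $\eta>0$, to be chosen below in terms of $\omega$ and the graphs. For $\tau_2>\tau_1$ close to $\tau_1$, we have $g_S(\tau_2)>\kappa$, while $|g_S-\kappa|<\eta$ and $g_T<\kappa-\omega$ for $T\ne S$ on $[\tau_1,\tau_2]$. These strict inequalities survive if the switch is made at a slightly earlier time $\tau_0<\tau_1$. We thus have a signal, independent of $c$, such that

$$\begin{aligned}&g<\kappa&&\text{on }[0,\tau_0],\\&\mathbf s=\boldsymbol\sigma_S,\quad|g_S-\kappa|<\eta,\quad g_T<\kappa-\omega\ \ (T\ne S)&&\text{on }[\tau_0,\tau_2],\\&g_S(\tau_2)>\kappa.\end{aligned}\tag{13}$$

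*Step 2: opening the cut.* Suppose that

$$\bar{\mathbf x}(t_0)=\mathbf 0,\qquad\mathbf e^{(1)}(t_0)=\mathbf 0,\qquad\|\mathbf e(t_0)\|\le c^{-r}.\tag{14}$$

Keep $\bar{\mathbf x}=\mathbf 0$ and solve (5) with the signal of Step 1. By (12), for large $c$ the inequalities (13) also hold with $\mathbf z^{(2)}$ in place of $\boldsymbol\zeta$. Given $\mathbf z^{(2)}$, the inclusion (11) has a unique solution starting from zero, because $\mathbf L+\kappa\,\partial\mathrm{TV}$ is monotone. By Lemma 1, this solution is zero on $[0,\tau_0]$, so $\mathbf s$ is admissible there.

On $[\tau_0,\tau_2]$, write $\mathbf p=\mathbf p_S$, $a\triangleq\mathbf p^{\rm T}\mathbf L\mathbf p/\|\mathbf p\|^2$ and $F\triangleq\mathbf 1_S^{\rm T}\mathbf z^{(2)}-\kappa d(S)$. Define

$$\alpha(\tau)\triangleq\frac1{\|\mathbf p\|^2}\max_{\tau_0\le\theta\le\tau}\int_\theta^\tau\exp(-a(\tau-\xi))F(\xi)\,d\xi\ \ge0.\tag{15}$$

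This function is Lipschitz. With a dot denoting $d/d\tau$, at almost every time one of the following holds:

- $\|\mathbf p\|^2\dot\alpha=F-\alpha\,\mathbf p^{\rm T}\mathbf L\mathbf p$;
- $\alpha=\dot\alpha=0$ and $F\le0$.

Since $|F|<\eta\,d(S)$ and $a\ge\lambda_2$, both $\alpha$ and $\dot\alpha$ are $O(\eta)$, with constants depending only on the graphs. Let $\mathbf w\triangleq(\mathbf z^{(2)}-\alpha\mathbf L\mathbf p-\dot\alpha\mathbf p)/\kappa$. In the first case $\mathbf 1_S^{\rm T}\mathbf w=d(S)$, and in the second $\mathbf 1_S^{\rm T}\mathbf w\le d(S)$. If $\eta$ is small compared with $\omega$, then $\mathbf 1_T^{\rm T}\mathbf w<d(T)$ for every other cut.

Lemma 1 gives $\mathbf w\in\partial\mathrm{TV}(\alpha\mathbf p)$, and uniqueness gives $\mathbf z^{(1)}=\alpha\mathbf p$. The outputs are therefore nonnegative on $S$ and nonpositive elsewhere, so $\boldsymbol\sigma_S$ is admissible. By (12) and (13), $F$ is bounded below by a positive constant on a fixed interval ending at $\tau_2$. Hence (15) gives $\alpha(\tau_2)\ge\alpha_0>0$, with $\alpha_0$ independent of the initial error in (14).

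*Step 3: resetting.* Raise $\bar x_1$ from $0$ to $1$ at unit speed and hold it there, keeping the other components of $\bar{\mathbf x}$ at zero. Let $\mathbf e$ follow any solution of (5) with admissible $\mathbf s$. For large $c$, (6) keeps $\|\mathbf e\|\le\|\mathbf b\|\sqrt N/\mu<1$. While $\bar x_1=1$, we thus have $\mathbf s=\mathbf 1$, and $\mathbf e$ decays exponentially. By (9), $\mathbf e^{(1)}$ vanishes after a finite time.

Wait until, in addition, $\|\mathbf e\|\le c^{-r}$ and every error of no larger norm satisfies $\|\mathbf e^{(2)}\|_*<c_{\rm d}$. Then lower $\bar x_1$ to zero at unit speed with $\mathbf s=\mathbf 1$. By (6) and (9), $\|\mathbf e\|$ does not increase and $\mathbf e^{(1)}$ stays zero. The signal is therefore admissible, and (14) holds again.

Start from $\mathbf x_i=\mathbf 0$ and alternate Steps 2 and 3. Each cycle lasts at least two time units and contains a time at which $\|\mathbf e^{(1)}\|\ge\alpha_0\|\mathbf p\|c^{-r}$. Hence the outputs do not synchronize. ∎

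**Corollary 1.** *If $b_r>0$ or $r\ge3$, then for every pair of connected layers*

$$\lim_{c\to\infty}c^{r-1}c_{\rm d}^*(c)=\beta K_r.\tag{16}$$

*Proof.* If $\kappa>\beta K_r$ and $c$ is large, (8) holds for all $c_{\rm d}\ge\kappa c^{1-r}$. Theorem 2 gives the opposite bound. ∎

### C. Equilibria below the critical gain

An equilibrium is *split* if no output is zero and outputs of both signs occur. Such an equilibrium is a Filippov solution. It remains an equilibrium when the relay is replaced by a sufficiently steep saturation.

**Theorem 3.** *Consider (2) with $b_r>0$.*

1. *There is $\kappa_0>0$ such that, for each $\kappa\in[0,\kappa_0)$, all sufficiently large $c$ and $c_{\rm d}=\kappa c^{1-r}$, the network has a split equilibrium for some constant input.*
2. *Assume that $\boldsymbol\psi$ is odd and that the layers have a common mirror without fixed nodes, whose side attains $K_r$. Then one can take $\kappa_0=\beta K_r$ and $\mathbf u=\mathbf 0$.*

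*If $\boldsymbol\psi(\boldsymbol\xi)=\mathbf A\boldsymbol\xi$ with $\mathbf A$ Hurwitz, these equilibria are locally asymptotically stable.*

*Proof.* Fix $\mathbf s\in\{-1,1\}^N$ and $\bar{\mathbf x}=\mathbf 0$. For $\mu>0$, the negative of the right-hand side of (5) is the sum of a Lipschitz strongly monotone map and the subdifferential of a finite convex function. It is maximal monotone and strongly monotone, so it has exactly one zero $\mathbf e$ [11]. If $s_ie_{i,1}>0$ for all $i$, this zero is a split equilibrium of (2) for the constant input (10).

By (6), $\|\mathbf e\|=O(1/c)$. In the variables $\mathbf z^{(h)}$, solving (5) for $h=r,\dots,2$ gives

$$\mathbf z^{(2)}=\mathbf q+O(1/c),\qquad\mathbf q\triangleq\beta(\mathbf L^+)^{r-1}\mathbf s.$$

By (11) and strong monotonicity of $\mathbf L+\kappa\,\partial\mathrm{TV}$ on $\mathbf 1^\perp$, we have $\mathbf z^{(1)}=\mathbf v+O(1/c)$, where $\mathbf v$ is the unique minimizer on $\mathbf 1^\perp$ of

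$$J(\mathbf v)\triangleq\tfrac12\mathbf v^{\rm T}\mathbf L\mathbf v+\kappa\,\mathrm{TV}(\mathbf v)-\mathbf q^{\rm T}\mathbf v.$$

Since $J$ is unchanged by adding constants, $\mathbf v$ also minimizes it on $\mathbb R^N$. It suffices to choose $\mathbf s$ so that $s_iv_i>0$ for all $i$.

For the first statement, let $\mathbf M\triangleq(\mathbf L^+)^r$ and let $\mathbf s$ maximize $\mathbf s^{\rm T}\mathbf M\mathbf s$ on $\{-1,1\}^N$. Comparison with the vector obtained by reversing $s_i$ gives $s_i(\mathbf M\mathbf s)_i\ge M_{ii}>0$. As $\mathbf v=\beta\mathbf M\mathbf s+O(\kappa)$, the claim holds for small $\kappa$.

For the second statement, let $S$ be the side of the mirror and $\mathbf s=\boldsymbol\sigma_S=2\mathbf p_S$. Uniqueness gives $\mathbf e_{i'}=-\mathbf e_i$, so the input (10) is zero. Likewise, $\mathbf v$ is odd. Since $\mathbf q=\beta\int_0^\infty\chi_r(\tau)\mathbf H(\tau)\mathbf s\,d\tau$, Lemma 3 shows that $\mathbf q$ is odd and positive on $S$, and that $\mathbf s^{\rm T}\mathbf H(\tau)\mathbf p_S=\|\mathbf H(\tau)\mathbf p_S\|_1$. Hence

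$$\mathbf 1_S^{\rm T}\mathbf q=\beta K_r\,d(S),\qquad\mathbf 1_T^{\rm T}\mathbf q\le\beta W_r(T)\le\beta K_r\,d(T)\quad\text{for every }T.\tag{17}$$

We first show that $\mathbf v\ge0$ on $S$. Replace $\mathbf v$ by the odd vector equal to $|v_i|$ on $S$. This does not decrease $\mathbf q^{\rm T}\mathbf v$. In either of the other two terms of $J$, a pair of distinct nodes $i,j\in S$ and their images contribute a nonnegative multiple of

$$a_{ij}|v_i-v_j|^k+a_{ij'}|v_i+v_j|^k,\qquad k\in\{1,2\},$$

where $a_{ij}$ refers to the corresponding layer. As $a_{ij}\ge a_{ij'}$, this does not increase. The contribution of a link $ii'$ is unchanged. By uniqueness, the replacement leaves $\mathbf v$ as it was.

Now let $T\triangleq\{i:v_i>0\}\subseteq S$, and suppose that $U\triangleq S\setminus T$ is nonempty. For $i\in U$,

$$(\mathbf L\mathbf v)_i=-\sum_{j\in S\setminus\{i\}}(a_{ij}-a_{ij'})v_j\le0.$$

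By (4), the directional derivative of $\mathrm{TV}$ at $\mathbf v$ along $\mathbf 1_U$ is $d(S)-d(T)$. Minimality of $\mathbf v$ and (17) yield

$$\kappa\,[d(S)-d(T)]\ \ge\ \mathbf 1_U^{\rm T}\mathbf q\ \ge\ \beta K_r\,[d(S)-d(T)].$$

The middle term is positive, so $d(S)>d(T)$ and $\kappa\ge\beta K_r$. Thus $U$ is empty whenever $\kappa<\beta K_r$, as required.

Finally, $\mathbf s$ is constant near a split equilibrium. If $\boldsymbol\psi$ is linear, (5) is then independent of $\bar{\mathbf x}$ and contracts at rate $\mu$, while $\dot{\bar{\mathbf x}}=\mathbf A\bar{\mathbf x}$. This proves stability for Hurwitz $\mathbf A$. ∎

For $N>2m$, let $\mathcal R_{N,m}$ be the ring on $\mathbb Z_N$ in which nodes at circular distance at most $m$ are linked. Every reflection of this ring, with either open half-circle as its side, is a mirror. So is the reversal of a path, with either half as its side. The next lemma verifies the remaining graph hypothesis of Theorem 3.

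**Lemma 4.** *Let $N$ be even. If $\mathcal G=\mathcal R_{N,m}$ and $\mathcal G_{\rm d}=\mathcal R_{N,1}$, or if both layers are the path $1,2,\dots,N$, then $S=\{1,\dots,N/2\}$ attains $K_r$.*

*Proof.* Consider the ring, fix $\tau$, and write $\mathbf H=\mathbf H(\tau)$. Let $A$ be an arc, and let node $i$ be no farther than node $j$ from its midpoint. Under the reflection exchanging $i$ and $j$, the vector $\mathbf 1_A-\mathbf 1_{A'}$ is odd and nonnegative on the side of $i$. Lemma 3 gives $(\mathbf H\mathbf 1_A)_i\ge(\mathbf H\mathbf 1_A)_j$. Thus the set $B$ on which $\mathbf H\mathbf p_A$ is positive is an arc.

Let $Q(k)$ be the value of $\mathbf p_A^{\rm T}\mathbf H\mathbf p_A$ for an arc of $k$ nodes. By the Cauchy–Schwarz inequality,

$$\|\mathbf H\mathbf p_A\|_1=2\,\mathbf p_B^{\rm T}\mathbf H\mathbf p_A\le2\max_kQ(k).$$

For $k<N/2$, the difference $Q(k+1)-Q(k)$ is the sum of the entries $-k,\dots,k$ of $\mathbf H\mathbf p_{\{0\}}$. These are the largest entries of a zero-sum vector, so the difference is nonnegative. Since $Q(k)=Q(N-k)$,

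$$\|\mathbf H\mathbf p_A\|_1\le2Q(N/2)=\boldsymbol\sigma_S^{\rm T}\mathbf H\mathbf p_S\le\|\mathbf H\mathbf p_S\|_1.$$

Every cut $T$ is a disjoint union of $d(T)/2$ arcs. Hence $W_r(T)\le W_r(S)\,d(T)/2$, and $d(S)=2$.

For the path, even extension to $\mathcal R_{2N,1}$ commutes with the diffusion. It sends initial segments to arcs and $S$ to a half-ring, so $S$ maximizes $W_r$ among initial segments. Every $\mathbf p_T$ is a signed sum of the vectors of $d(T)$ initial segments, and $d(S)=1$. ∎

On these networks, for odd $\boldsymbol\psi$ and $b_r>0$, the constant $\beta K_r$ also decides complete global synchronizability in the sense of [3], uniformly over smoothed relays. Take $\mathbf u=\mathbf 0$, $c_{\rm d}=\kappa c^{1-r}$ and $c$ large. If $\kappa>\beta K_r$, the network is globally synchronizable for saturations of every slope. If $\kappa<\beta K_r$, it is not so for any sufficiently steep one.

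### Examples

Both examples are taken from [3] and have $\boldsymbol\Gamma_{\rm d}=\mathbf I_n$ and $\mathbf u=\mathbf 0$.

The Sprott circuit has $n=r=3$, $b_3=1$ and $\psi_3(\boldsymbol\xi)=-\xi_1-\xi_2-\xi_3/2$, and we may take $\ell=1.71$. For two circuits, $\lambda_2=2$, $\Delta=1$ and $K_h=2^{1-h}$. Thus $c_{\rm d}^*(c)\sim1/(4c^2)$, whereas the threshold in [3] is $1$ for every $c$. Direct substitution shows that

$$\mathbf x_1=-\mathbf x_2=\begin{bmatrix}y\\2cy+c_{\rm d}\\4c^2y+(2c+1)c_{\rm d}\end{bmatrix},\qquad y=\frac{1-c_{\rm d}(4c^2+3c+5/2)}{8c^3+2c^2+2c+1},$$

is a split equilibrium whenever $y>0$. At $c=10$, this equilibrium and (8) give

$$0.0023<c_{\rm d}^*(10)<0.0030.$$

The condition on sliding in Theorem 1 cannot be removed. For any $c$, any $0<c_{\rm d}<1$ and small $\varepsilon>0$, the point $\mathbf x_1=-\mathbf x_2=[0\ \ 0\ \ \varepsilon]^{\rm T}$ is a solution in the sense of Section II, with $s_1=-s_2=c_{\rm d}+(2c+1/2)\varepsilon$. A criterion that requires complete synchronization of such solutions too cannot detect the trade-off. The condition is nevertheless mild. When $n=r$ and $\mathbf u=\mathbf 0$, we have $\dot{\bar x}_h=\bar x_{h+1}$ for $h<n$, so $\bar{\mathbf x}=\mathbf 0$ at almost every time at which $y=0$.

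The bistable oscillator has $n=r=2$, $b_2=1$ and $\psi_2(\boldsymbol\xi)=-\xi_1-\xi_2$, so its linear part is Hurwitz. If both layers are a path of even size, Lemmas 3 and 4 give

$$K_2=2\,\mathbf p_S^{\rm T}\mathbf L^+\mathbf p_S=\frac12\sum_{k=1}^{N-1}\min(k,N-k)^2=\frac{N(N^2+2)}{24}.$$

For the ten oscillators simulated in [3], the critical curve is therefore asymptotically $c\,c_{\rm d}=42.5$. For any fixed smaller value of this product and large $c$, synchronization fails on an open set of initial conditions.

## V. Structure of the multiplex network

Under the hypotheses of Corollary 1, choosing the discontinuous layer for strong diffusion amounts to minimizing $K_r$. We study this problem for a diffusive ring, the topology used for the Sprott circuits in [3]. The limit $c\to\infty$ is taken first, at fixed $N$.

For $N=2^\nu$, let $\mathrm{rev}(j)$ be obtained by reversing the $\nu$ binary digits of $j$. The *bit-reversal cycle* visits the nodes in the order $\mathrm{rev}(0),\dots,\mathrm{rev}(N-1)$. For $N=8$, this order is $0,4,2,6,1,5,3,7$.

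**Theorem 4.** *Let $\mathcal G=\mathcal R_{N,m}$ with $N$ even. There are $C_1,C_2>0$, depending only on $r$ and $m$, such that:*

1. *Every connected $\mathcal G_{\rm d}$ with $E$ links satisfies $C_1N^{2r-1}/E\le K_r\le C_2N^{2r-1}$.*
2. *If $\mathcal G_{\rm d}$ is a connected spanning subgraph of $\mathcal G$, in particular if $\mathcal G_{\rm d}=\mathcal G$, then $K_r\ge C_1N^{2r-1}$.*
3. *If $N$ is a power of two and $\mathcal G_{\rm d}$ is the bit-reversal cycle, then $K_r\le C_2N^{2r-2}$.*

*Proof.* For $-N/2<k\le N/2$, let $\hat{\mathbf v}(k)\triangleq\sum_jv_j\exp(2\pi\mathrm ijk/N)$. The eigenvalue of $\mathbf L$ at frequency $k$ is $\Lambda_k=4\sum_{j=1}^m\sin^2(\pi jk/N)$. Thus $\Lambda_k\ge16k^2/N^2$ and $\Lambda_1\le4\pi^2m^3/N^2$.

For any cut $T$, we have $\|\mathbf p_T\|\le\sqrt N/2$, and hence

$$\|\mathbf H(\tau)\mathbf p_T\|_1\le\frac N2\exp(-16\tau/N^2).$$

Integration and $d(T)\ge1$ give the upper bound in the first statement.

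For a half-ring $S$, we have $|\hat{\mathbf p}_S(1)|=1/\sin(\pi/N)\ge N/\pi$. The 1-norm dominates each Fourier coefficient, so

$$W_r(S)\ge\frac N\pi\Lambda_1^{1-r}\ge\frac{N^{2r-1}}{\pi(4\pi^2m^3)^{r-1}}.$$

In general $d(S)\le E$, and $d(S)\le m(m+1)$ for a subgraph of $\mathcal G$. This proves both lower bounds.

For the third statement, let $A=\{\mathrm{rev}(j):0\le j<j_0\}$ be an initial segment of the cycle. Fix $k\ne0$, and let $B$ be the least power of two not dividing $k$, so that $B\le2|k|\le N$. Bit reversal maps each block $\{aB,\dots,(a+1)B-1\}$ onto a coset of $(N/B)\mathbb Z_N$. The character of frequency $k$ sums to zero on this coset. Only the last, incomplete block contributes to $\hat{\mathbf p}_A(k)$, and therefore $|\hat{\mathbf p}_A(k)|\le2|k|$.

The Cauchy–Schwarz inequality and Parseval's identity give

$$\|\mathbf H(\tau)\mathbf p_A\|_1\le\Phi(\tau/N^2),\qquad\Phi(\theta)\triangleq\Big(8\sum_{k\ge1}k^2\exp(-32\theta k^2)\Big)^{1/2}.$$

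The function $\Phi$ is $O(\theta^{-3/4})$ at zero and decays exponentially at infinity. Hence

$$W_r(A)\le N^{2r-2}\int_0^\infty\chi_r(\theta)\Phi(\theta)\,d\theta,$$

and the integral is finite for every $r\ge2$. Every $\mathbf p_T$ is a signed sum of at most $d(T)$ such vectors $\mathbf p_A$, which completes the proof. ∎

For fixed $m$, copying the diffusive layer thus gives the worst possible order of $K_r$, although it was the best of the three choices simulated at $N=10$ in [3]. When $N$ is a power of two, the bit-reversal cycle is optimal up to a constant factor among all connected layers with $N$ links.

Moreover, this cycle is isomorphic to $\mathcal R_{N,1}$. The two have the same spectrum and the same minimum density, so the criterion of [4] assigns them the same threshold. Yet their limits in (16) differ by a factor of order $N$. No formula built from separate graph invariants of the two layers can therefore give this limit up to a constant factor.

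## VI. Conclusion

For relay systems of relative degree $r\ge2$ under strong diffusion, a discontinuous gain of order $c^{1-r}$ synchronizes the outputs, and also the states in the absence of persistent sliding. For positive feedback or $r\ge3$, the constant $\beta K_r$ is optimal on every pair of connected layers, in the sense of Definition 1. Its dependence on the relative position of the layers can change the critical gain by a factor of order $N$.

We have not determined the constant for Filippov solutions of unforced networks beyond the symmetric case of Theorem 3, nor a lower bound for negative feedback with $r=2$.
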